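\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{req}{Remark}
\newtheorem{exe}{Example}
\DeclareMathOperator{\sg}{sg}

\begin{document}

\title{An Exact Finite Time Stability Criterion for Fractional-Order Time Delay Systems with Lipschitz Uncertainty: A Forward--Backward Fixed Point Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for a Caputo system with given matrices and a given time-varying delay to have robust Finite Time Stability (FTS) under every nonlinearity with a prescribed Lipschitz bound. The optimal threshold is expressed through a nonlinear backward equation and is approximated, with an explicit error, by finite-dimensional maximization problems. If a worst case satisfies a nonvanishing condition, a fixed finite dimension gives its exact value. Under a further explicit small-gain and nonvanishing test, the global worst case is the fixed point of a contraction. We also give a certificate of global optimality and two examples.
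\end{abstract}

\section{Introduction}
A Fractional-Order Time Delay System (FOTDS) is finite time stable if bounded initial data and disturbances keep its state in a prescribed ball on a prescribed interval. A criterion for FTS is thus an upper bound for the worst peak of the state.

The known criteria can be grouped by their method. A first group uses Gronwall and H\"older inequalities \cite{DJ,DL,LS,PT,ZT}. A second uses Lyapunov functions, matrix inequalities or Halanay inequalities \cite{NNT,TPN}; see also \cite{TT}. A third estimates the norms of explicit solutions \cite{EWH}. Ben Makhlouf \cite{BM} introduced a fixed point approach with a Mittag-Leffler weight. All these FTS conditions are sufficient ones. The condition of \cite{BM} depends on the matrices only through their norms, and does not depend on the delay.

We keep the system and the hypotheses of \cite{BM}, and determine the optimal threshold for the \emph{given} matrices, delay and Lipschitz bound.
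\begin{itemize}
\item Theorem \ref{main} is a necessary and sufficient condition for robust FTS under all admissible nonlinearities. It needs no additional hypothesis and implies the main theorem of \cite{BM}.
\item Theorem \ref{fin} reduces the worst case at each time and in each direction to a maximization in dimension $nN$, with error $O(N^{-\beta})$. If a worst case is regular (Definition \ref{reg}), one finite $N$ gives the exact value, whatever the horizon and the Lipschitz bound.
\item Theorem \ref{con} replaces this maximization by a contraction, under an explicit regularity and small-gain test. For short horizons and a positive initial delay, this covers all matrices (Corollary \ref{short}).
\item Theorem \ref{cert} encloses the global worst case using one trial trajectory that satisfies a quadratic inequality.
\end{itemize}
To our knowledge, no exact criterion of this kind was available for nonlinear FOTDSs.

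Several ideas come from elsewhere. The weighted contraction is the one used in \cite{BM}. Support functions and adjoint equations for fractional systems appear in \cite{GAM,Mat}, and duality for ordinary differential inclusions in \cite{GTHL}. Alternating forward and backward solutions is the power method of robust control \cite{BAS,TMDG}; for nonlinear problems it gives, in general, only lower bounds. Theorem \ref{fin} is a reduction of Lyapunov--Schmidt type. Theorem \ref{cert} follows the idea of quadratic multipliers \cite{Sei} built from a candidate optimum \cite{Bou}.

\section{Basic results}
We write $|\cdot|$ for the Euclidean norm and for the variation of a measure, and $\|\cdot\|$ for the spectral norm and the supremum norm. The initial time is shifted to $0$.

\begin{defi}\cite{Pod}
For $0<\beta<1$, the Caputo derivative and the Mittag-Leffler function are
$$^CD^\beta x(t)=\frac{d}{dt}\int_0^t\frac{x(s)-x(0)}{\Gamma(1-\beta)(t-s)^{\beta}}\,ds,\qquad E_\beta(z)=\sum_{j\ge0}\frac{z^j}{\Gamma(j\beta+1)}.$$
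\end{defi}
Put $k(s)=s^{\beta-1}/\Gamma(\beta)$ for $s>0$ and $k(s)=0$ otherwise, and let $*$ be convolution on $[0,\infty)$. If $h(s)=E_\beta(bs^\beta)$, then $b\,k*h=h-1$.

Let $\sg v=v/|v|$, with $\sg0$ a fixed unit vector. For any unit vector $u$,
\begin{equation}\label{sg}
\begin{gathered}
|x|-u\cdot x=\tfrac12|x|\,|u-\sg x|^2,\qquad |x|-x\cdot\sg v\le2|x-v|,\\
|x|\,|\sg v-\sg x|\le2|x-v|.
\end{gathered}
\end{equation}

Consider the system
\begin{equation}\label{sys}
^CD^\beta x(t)=A_0x(t)+A_1x(\tau(t))+A_2d(t)+f\big(t,x(t),x(\tau(t)),d(t)\big),
\end{equation}
with $x(t)\in\mathbb R^n$ and $x=\nu$ on $[-\bar g,0]$. Here $\tau(t)=t-g(t)$, the functions $g,\nu,d$ are continuous, $0\le g\le\bar g$ and $|d|\le\rho$. Fix a continuous $\kappa\ge0$. Let $\mathcal F$ be the class of continuous $f$ with $f(s,0,0,0)=0$ and
$$|f(s,x,y,d)-f(s,x',y',d')|\le\kappa(s)\big(|x-x'|+|y-y'|+|d-d'|\big).$$

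\begin{defi}\cite{BM,PT}
Let $0<\varepsilon_1<\varepsilon_2$ and $\rho>0$. System \eqref{sys} is robustly FTS w.r.t. $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if $|x|\le\varepsilon_2$ on $[0,T]$ whenever $\|\nu\|\le\varepsilon_1$ and $\|d\|\le\rho$.
\end{defi}

Set $\bar\kappa=\max_{[0,T]}\kappa$, $a_i=\|A_i\|+\bar\kappa$ and $a=a_0+a_1$. Let $H(r)=E_\beta(ar^\beta)$ and $G=k*H$, extended by $H=1$, $G=0$ for $r<0$. Then $H=1+aG$.

From now on, fix $t\in(0,T]$ and a unit vector $p\in\mathbb R^n$. In constants, $H$ and $G$ stand for $H(t)$ and $G(t)$. Put
$$R=R(t)=\varepsilon_1H+a_2\rho G,\qquad B=aR+a_2\rho=(a\varepsilon_1+a_2\rho)H,$$
and $J_-=[-\bar g,0]$, $J_+=(0,t]$, $J=J_-\cup J_+$. For bounded Borel functions $\nu$ and $F$, the \emph{path} with history $\nu$ and derivative $F$ is
\begin{equation}\label{path}
x(r)=\nu(\min(r,0))+\int_0^tk(r-s)F(s)\,ds,\qquad r\in J.
\end{equation}
Solutions of \eqref{sys} are paths. The weighted contraction argument of \cite{BM} gives existence and uniqueness for bounded Borel data as well. We call a path \emph{admissible} if $|\nu|\le\varepsilon_1$ and
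\begin{equation}\label{lin}
F=A_0x+A_1x\circ\tau+A_2d+\kappa v
\end{equation}
with $|d|\le\rho$ and $|v|\le|x|+|x\circ\tau|+\rho$. This includes every solution of \eqref{sys} with $f\in\mathcal F$ and $\|\nu\|\le\varepsilon_1$.

\begin{lemma}\label{gr}
Let a path satisfy $|\nu|\le\varepsilon$ and $|F|\le a_0|x|+a_1|x\circ\tau|+\phi$ a.e., where $\varepsilon,\phi\ge0$ are constants. Then $|x|\le\varepsilon H+\phi G$ and $|F|\le(a\varepsilon+\phi)H$ a.e. In particular, admissible paths satisfy $|x|\le R$ and $|F|\le B$. Moreover, for every path,
\begin{equation}\label{hol}
|x(r)-x(r')|\le\frac{2\|F\|_{L^\infty}}{\Gamma(\beta+1)}|r-r'|^\beta,\qquad r,r'\in[0,t].
\end{equation}
\end{lemma}
\begin{proof}
The bounded nondecreasing function $X(r)=\sup_{[-\bar g,r]}|x|$ satisfies $X\le\varepsilon+k*(aX+\phi)$. Iteration gives $X(r)\le\varepsilon H(r)+\phi G(r)$, and the bound on $F$ follows. Finally, $\int_0^t|k(r-s)-k(r'-s)|\,ds\le2|r-r'|^\beta/\Gamma(\beta+1)$.
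\end{proof}

Since $\tau$ need not be injective or differentiable, we write the backward equation for measures. An integrable function $\varphi$ on $(0,t)$ is identified with the measure $\varphi\,ds$. Its image $\tau_*\varphi$ is defined by $\int\psi\,d(\tau_*\varphi)=\int_0^t\psi(\tau(s))\varphi(s)\,ds$. For a finite measure $\zeta$ on $J$, put
$$(K\zeta)(s)=\int_Jk(r-s)\,d\zeta(r),\qquad \zeta^-=\zeta|_{J_-}+\zeta(J_+)\delta_0.$$
Then $K\zeta\in L^1(0,t)$. A \emph{field} is a Borel map $u:J\to\mathbb R^n$ with $|u|\le1$ and $u=0$ on $J_-$; we specify fields on $J_+$ only. They form a complete metric space $\mathcal U$ for the supremum norm.

\begin{lemma}\label{adj}
For every $u\in\mathcal U$, there is a unique finite $\mathbb R^n$-valued measure $\zeta$ on $J$ such that
\begin{equation}\label{back}
\zeta=p\,\delta_t+A_0^Tq+\tau_*(A_1^Tq)+u\,m,\quad q=K\zeta,\quad m=\kappa|q|+\tau_*(\kappa|q|).
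\end{equation}
It satisfies $\int_0^t|q|\le G$ and $m(J)\le2\bar\kappa G$. Every path of the form \eqref{lin} satisfies
\begin{equation}\label{id}
p\cdot x(t)=\int_{J_-}\nu\cdot d\zeta^-+\int_0^tq\cdot(A_2d+\kappa v)\,ds-\int_{J_+}u\cdot x\,dm.
\end{equation}
\end{lemma}
\begin{proof}
Use the complete norm $\int h\,d|\zeta|$ with $h(r)=E_\beta((a+1)\max(r,0)^\beta)$. Since $h\circ\tau\le h$, the right sides of \eqref{back} for $\zeta$ and $\zeta'$ differ in norm by at most
$$a\int_0^th\,K|\zeta-\zeta'|\,ds\le\frac a{a+1}\int h\,d|\zeta-\zeta'|.$$
Banach's theorem gives existence and uniqueness. Next, $G=k*(1+aG)$ and \eqref{back} give
$$\int_0^t(1+aG(s))|q(s)|\,ds\le\int G(r)\,d|\zeta|(r)\le G(t)+a\int_0^tG(s)|q(s)|\,ds,$$
which proves both bounds. To obtain \eqref{id}, compute $\int x\cdot d\zeta$ once from \eqref{path} and Fubini's theorem, and once from \eqref{back}.
\end{proof}
We write $\zeta_u,q_u,m_u$ when the field has to be specified.

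\section{Stability analysis}
Let $P=P(t,p)$ be the supremum of $p\cdot x(t)$ over all solutions of \eqref{sys} with $\|\nu\|\le\varepsilon_1$, $\|d\|\le\rho$ and $f\in\mathcal F$. For $u\in\mathcal U$, define
$$L(u)=L_{t,p}(u)=\Big(|\zeta^-|(J_-)+m(J_-)\Big)\varepsilon_1+\Big(\int_0^t\big(|A_2^Tq|+\kappa|q|\big)ds\Big)\rho.$$

\begin{theo}\label{main}
We have $P(t,p)=\max_{u\in\mathcal U}L_{t,p}(u)$. Hence \eqref{sys} is robustly FTS w.r.t. $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ for every $f\in\mathcal F$ if and only if
\begin{equation}\label{crit}
\max_{u\in\mathcal U}L_{t,p}(u)\le\varepsilon_2\qquad\text{for all }t\in(0,T],\ |p|=1.
\end{equation}
\end{theo}
\begin{proof}
\emph{Upper bound.} For an admissible path, $\int\kappa\,q\cdot v\le\int_J|x|\,dm+\rho\int\kappa|q|$. So \eqref{id} gives, for every field $u$,
\begin{equation}\label{up}
p\cdot x(t)\le L(u)+\int_{J_+}\big(|x|-u\cdot x\big)\,dm_u.
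\end{equation}
Taking $u=\sg x$ yields $P\le\sup L$.

\emph{Lower bound.} Fix $u$ and let $\mu=\delta_0+1+\tau_*1$, where $1$ is Lebesgue measure on $(0,t)$. Both $\zeta^-$ and $m$ are absolutely continuous with respect to $\mu$. Set
\begin{equation}\label{dat}
\nu_u=\varepsilon_1\sg\frac{d\zeta^-}{d\mu},\qquad d_u=\rho\sg(A_2^Tq),\qquad e_u=\sg q.
\end{equation}
Choose continuous $\nu_j,d_j,e_j$, bounded by $\varepsilon_1,\rho,1$, that converge $\mu$-a.e. to Borel versions of these functions. Extend $d_j,e_j$ by constants beyond $t$. Then
$$f_j(s,x,y,d)=\kappa(s)\big(|x|+|y|+|d|\big)e_j(s)$$
belongs to $\mathcal F$. The solutions $x_j$ for the data $(\nu_j,d_j,f_j)$ are bounded by $R$ on $J$. By \eqref{id} and dominated convergence,
$$p\cdot x_j(t)=L(u)+\int_{J_+}\big(|x_j|-u\cdot x_j\big)\,dm+o(1)\ge L(u)+o(1).$$
Thus $P\ge L(u)$.

\emph{Attainment.} Let $u_j$ be a maximizing sequence. We have $|\zeta_{u_j}|(J)\le1+aG$. The operator $K$ is compact into $L^1$, because $r\mapsto k(r-\cdot)$ is continuous from $J$ into $L^1$. Along a subsequence, $q_{u_j}\to q$ in $L^1$ and $u_j\to u\in\mathcal U$ weakly-$*$ in $L^\infty(\mu)$. Define $m$ and $\zeta$ from $q,u$ by the last and first formulas in \eqref{back}. Then $m_{u_j}\to m$ in variation, and $\zeta_{u_j}\to\zeta$ against bounded Borel functions. Hence $q=K\zeta$, so $\zeta=\zeta_u$. On $J_-$ we have $\zeta_{u_j}=\tau_*(A_1^Tq_{u_j})$, so $\zeta_{u_j}^-\to\zeta^-$ in variation. Therefore $L(u_j)\to L(u)$.

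The criterion follows from $|x(t)|=\max_{|p|=1}p\cdot x(t)$.
\end{proof}

\begin{req}\label{old}
For $\eta>0$, let $h(s)=E_\beta((a+\eta)s^\beta)$ and $M=\sup_{[0,T]}s^\beta/h(s)$. The main theorem of \cite{BM} requires
$$C(\varepsilon_1,\rho)=\varepsilon_1+(a\varepsilon_1+a_2\rho)\frac{M(a+\eta)h(T)}{\eta\,\Gamma(\beta+1)}\le\varepsilon_2.$$
From $G=k*1+a\,k*G$, the number $S=\sup_{[0,T]}G/h$ satisfies $S\le M/\Gamma(\beta+1)+aS/(a+\eta)$. Hence
$$P(t,p)\le R(T)=\varepsilon_1+(a\varepsilon_1+a_2\rho)G(T)\le C(\varepsilon_1,\rho),$$
so that condition implies \eqref{crit}. By necessity, so does every valid criterion that uses $f$ only through $\kappa$. For one particular $f$, condition \eqref{crit} is sufficient but need not be necessary. If $\kappa=0$, then \eqref{back} is linear and $P=L(0)$.
\end{req}

We now turn to the computation of the maximum. Let $x_u$ be the admissible path with history $\nu_u$, disturbance $d_u$ and
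$$v=r_ue_u,\qquad r_u=|x_u|+|x_u\circ\tau|+\rho.$$
Define $\Psi:\mathcal U\to\mathcal U$ by $\Psi u=\sg x_u$. Evaluating $\Psi$ takes one backward and one forward equation. Put $D(u)=\int_{J_+}(|x_u|-u\cdot x_u)\,dm_u\ge0$. By \eqref{id} and \eqref{up},
\begin{equation}\label{mono}
L(u)+D(u)=p\cdot x_u(t)\le L(\Psi u)\le P.
\end{equation}
If $u$ maximizes $L$, then $D(u)=0$ and $p\cdot x_u(t)=P$. If also $x_u$ has no zero, then $u^*=\Psi u$ equals $u$ $m_u$-a.e., so $\zeta_{u^*}=\zeta_u$. Thus $u^*$ is a maximizer and a fixed point of $\Psi$, with the same path. In this case \eqref{sg} and \eqref{up} give, for every field $w$ with $|w|=1$ on $J_+$,
\begin{equation}\label{quad}
0\le P-L(w)\le\bar\kappa GR\,\|w-u^*\|^2.
\end{equation}

To control $\Psi$, introduce the positive operators on scalar measures
$$\mathcal B\alpha=\mathbf 1_{J_+}(K\alpha+\tau_*K\alpha),\qquad \mathcal A\alpha=\|A_0\|K\alpha+\|A_1\|\tau_*K\alpha+\bar\kappa\,\mathcal B\alpha.$$
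For $\eta>0$, let $\bar\zeta=\sum_{j\ge0}(\mathcal A+\eta\mathcal B)^j\delta_t$ and $\bar q=K\bar\zeta$. The series converges by the argument of Lemma \ref{adj}, with $a+2\eta$ in place of $a$. Note that $\bar q(s)\ge k(t-s)>0$ on $(0,t)$.

\begin{defi}\label{reg}
Let $\eta>0$ and $0<c\le1$. A field $u$ is $(\eta,c)$-regular if
$$|q_u|\ge c\bar q\ \text{ a.e.},\qquad |A_2^Tq_u|\ge c\|A_2\|\bar q\ \text{ a.e.},\qquad |\zeta_u^-|\ge c\bar\zeta^-,$$
and $|x_u|\ge cR$ on $[0,t]$.
\end{defi}

\begin{req}
Let the delay $g>0$ be constant and $\beta\ge1/2$. Apart from $k(t-s)$, the terms of $\bar q$ are multiples of $(t-ig-s)_+^{j\beta-1}/\Gamma(j\beta)$ with $j\ge2$, and their sum is bounded. Regularity for some $c$ then means that $\zeta(J_+)\ne0$, that $x_u$ has no zero, and that $(t-s)^{1-\beta}$ times each of $|q|$, $|A_2^Tq|$ and (for $s<g$) $|A_1^Tq|$ is bounded away from zero. Zero matrices impose no condition. In particular, regularity excludes a disturbance that switches at a zero of $A_2^Tq$.
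\end{req}

\begin{lemma}\label{lip}
Let $u,u'\in\mathcal U$, $\delta=\|u-u'\|$ and $\sigma=\bar\kappa/\eta$. Then $|\zeta_u-\zeta_{u'}|\le\sigma\delta\bar\zeta$. If $u'$ is $(\eta,c)$-regular and $\lambda=2\sigma\delta/c$, then $x_u-x_{u'}$ agrees on $[0,t]$ with a path bounded by $\lambda RH$ whose derivative is bounded a.e. by $2\lambda BH$.
\end{lemma}
\begin{proof}
Let $\Delta$ denote the difference of the objects for $u$ and $u'$. The operator $(I-\mathcal A)^{-1}=\sum\mathcal A^j$ is positive. From $|\zeta_{u'}|\le\delta_t+\mathcal A|\zeta_{u'}|$ we get $|\zeta_{u'}|\le\bar\zeta$. Subtracting the two equations \eqref{back} then gives
$$|\Delta\zeta|\le\mathcal A|\Delta\zeta|+\bar\kappa\delta\,\mathcal B\bar\zeta.$$
Since $\bar\zeta=(I-\mathcal A)^{-1}(\delta_t+\eta\mathcal B\bar\zeta)$, the first claim follows.

Let $u'$ be regular. By \eqref{sg} and \eqref{dat}, we have $|\Delta e|\le\lambda$ and $|A_2\Delta d|\le\lambda\|A_2\|\rho$ a.e., and $|\Delta\nu|\le\lambda\varepsilon_1$ outside a $\bar\zeta^-$-null set. Replace $\nu_u$ by $\nu_{u'}$ on that set. This preserves $|\nu_u|=\varepsilon_1$. It also preserves $\nu_u(0)$ and, a.e. on $\{\tau\le0\}$, the function $A_1\nu_u\circ\tau$, because $\bar\zeta^-\ge\delta_0+\|A_1\|(\tau_*\bar q)|_{J_-}$. So $x_u$ is unchanged on $[0,t]$. Now
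$$|\Delta F|\le a_0|\Delta x|+a_1|\Delta x\circ\tau|+\lambda(a_2\rho+2\bar\kappa R).$$
Lemma \ref{gr} gives $|\Delta x|\le\lambda R(1+2\bar\kappa G)$ and $|\Delta F|\le\lambda(B+2\bar\kappa RH)$. We conclude with $2\bar\kappa\le a$ and $aR\le B$.
\end{proof}

Divide $J_+$ into the $N$ cells $((i-1)t/N,it/N]$. Let $\Pi x$ be the step function with values $x(it/N)$. Let $Y_N\subset\mathbb R^{nN}$ be the set of step functions on these cells that are bounded by $R$. For $y\in Y_N$, put
$$u_0(y)=\sg y,\qquad u_{j+1}(y)=\sg\big(y+(I-\Pi)x_{u_j(y)}\big),$$
$$P_{N,j}=\sup_{y\in Y_N}L(u_j(y)),\qquad\omega_N=\frac{2B}{\Gamma(\beta+1)}\Big(\frac tN\Big)^\beta.$$

\begin{theo}\label{fin}
\textup{(a)} For every system and all $N\ge1$, $j\ge0$,
$$0\le P-P_{N,j}\le8\bar\kappa G\omega_N.$$
Thus the condition $P_{N,0}+8\bar\kappa G\omega_N\le\varepsilon_2$ for all $(t,p)$ implies \eqref{crit}, and it holds for all large $N$ whenever $\sup_{t,p}P<\varepsilon_2$.

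\textup{(b)} If some maximizer of $L_{t,p}$ is $(\eta,c)$-regular, then
$$P-P_{N,j}\le\frac{4\bar\kappa G\omega_N^2}{c^2R}\,\gamma_N^{2j},\qquad\gamma_N=\frac{8\bar\kappa H\omega_N}{\eta c^2R}.$$
For any fixed $N$ large enough that $\gamma_N<1$, we therefore have
$$P=\lim_{j\to\infty}P_{N,j}=\max_{y\in Y_N}\ \limsup_{j\to\infty}L(u_j(y)).$$
\end{theo}
\begin{proof}
Theorem \ref{main} gives $P_{N,j}\le P$. Let $u^*$ be a maximizer, $x^*=x_{u^*}$, $y=\Pi x^*$ and $u_j=u_j(y)$. Then $u_j=\sg z_j$, where
$$z_0-x^*=-(I-\Pi)x^*,\qquad z_{j+1}-x^*=(I-\Pi)(x_{u_j}-x^*).$$
By \eqref{hol}, $|z_0-x^*|\le\omega_N$ and $|z_j-x^*|\le2\omega_N$. So $|x^*|-u_j\cdot x^*\le4\omega_N$ by \eqref{sg}. Applying \eqref{up} to $x^*$ and $u_j$ proves (a).

In case (b), we may take $u^*=\sg x^*$, as explained after \eqref{mono}. Let $b_j=\|u_j-u^*\|$. By \eqref{sg}, $b_j\le2\|z_j-x^*\|/(cR)$, and in particular $b_0\le2\omega_N/(cR)$. Lemma \ref{lip} and \eqref{hol} give $\|z_{j+1}-x^*\|\le4\sigma H\omega_Nb_j/c$. Hence $b_{j+1}\le\gamma_Nb_j$, and \eqref{quad} completes the proof.
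\end{proof}

The constant $c$ in (b) refers to an unknown maximizer. The next hypothesis concerns only the zero field, for which \eqref{back} is linear.

\begin{theo}\label{con}
Suppose that the zero field is $(\eta,c)$-regular and that
$$\gamma=\frac{16\bar\kappa H}{\eta c^2}<1.$$
Then $\Psi$ is a contraction of $\mathcal U$ with constant $\gamma$. Its fixed point $u^*$ satisfies $P=L(u^*)$, and
$$0\le P-L(\Psi^j0)\le\bar\kappa GR\,\gamma^{2j},\qquad j\ge1.$$
\end{theo}
\begin{proof}
We have $\sigma<c^2/(16H)$. Lemma \ref{lip} with $u'=0$ gives $|\zeta_u-\zeta_0|\le c\bar\zeta/16$ and $|x_u-x_0|\le cR/8$ on $[0,t]$. Hence every field is $(\eta,c/2)$-regular. Using the lemma again, together with \eqref{sg},
$$\|\Psi u-\Psi u'\|\le\frac4{cR}\cdot\frac{4\sigma}cRH\,\|u-u'\|=\gamma\|u-u'\|.$$
A maximizer exists by Theorem \ref{main}, and its path has no zero. So some maximizer is a fixed point, and it must be $u^*$. Finally, use $\|\Psi^j0-u^*\|\le\gamma^j$ in \eqref{quad}.
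\end{proof}

\begin{coro}\label{short}
Suppose that $g(0)>0$. For any $A_0,A_1,A_2$ and $\kappa$, there are $T_*,c_0>0$ such that, for $0<t\le T_*$, the maximum of $P(t,\cdot)$ on the unit sphere is attained in
$$\Sigma=\{p:\ |p|=1,\ |A_i^Tp|\ge c_0\|A_i\|,\ i=1,2\},$$
and Theorem \ref{con} applies to every $p\in\Sigma$, with $\gamma=O(t^\beta)$.
\end{coro}
\begin{proof}
For small $t$ we have $\tau<0$ on $[0,t]$. Take $\eta=t^{-\beta}$. Then
$$\bar q(s)=\sum_{j\ge1}(a_0+\eta)^{j-1}\frac{(t-s)^{j\beta-1}}{\Gamma(j\beta)}\le C_1k(t-s),\qquad\bar\zeta(J_+)\le C_1,$$
with $C_1$ independent of $t$. Put $b=t^\beta/\Gamma(\beta+1)$. From \eqref{back} and $|q|\le\bar q$, uniformly in $p$ and $u$,
$$q(s)=k(t-s)(p+O(b)),\quad\zeta(J_+)=p+bA_0^Tp+\int_0^tk(t-s)\kappa u\,ds+O(b^2).$$
On $J_-$, the measure $\zeta$ has density $A_1^T(p+O(b))$ with respect to $\tau_*k(t-\cdot)$, and has no mass at $0$. Also $x_u=\varepsilon_1p+O(b)$ on $[0,t]$ and $R=\varepsilon_1+O(b)$. Hence, for any fixed $c_0>0$ and small $t$, the zero field is $(\eta,c)$-regular for all $p\in\Sigma$, with $c$ independent of $t$ and $p$. This gives $\gamma=O(t^\beta)$.

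Inserting the expansions in $L$ and maximizing over $u$ gives
$$P(t,p)=\varepsilon_1+b\big(\varphi(p)+\kappa(0)(2\varepsilon_1+\rho)\big)+o(b)$$
uniformly in $p$, where $\varphi(p)=\varepsilon_1p\cdot A_0p+\varepsilon_1|A_1^Tp|+\rho|A_2^Tp|$. So the maximizers of $P(t,\cdot)$ approach the set of maximizers of $\varphi$ on the sphere. By compactness, it remains to show that a maximizer $p$ of $\varphi$ has $A_i^Tp\ne0$ when $A_i\ne0$, for $i=1,2$.

Otherwise, take a unit vector $z$ in the range of $A_i$. Then $z\perp p$ and $A_i^Tz\ne0$. For $p_\pm=\sg(p\pm hz)$ and small $h>0$, the term of $\varphi$ containing $A_i$ contributes at least a positive multiple of $h$ to $\varphi(p_+)+\varphi(p_-)-2\varphi(p)$. The other two terms contribute at least $-O(h^2)$, by smoothness and convexity. This contradicts maximality.
\end{proof}

The last result can be tested at any trial field, for instance an iterate of $\Psi$.

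\begin{theo}\label{cert}
Let $|u|=1$ on $J_+$, and suppose that $x_u$ has no zero. Put
$$Q(\nu,d,v)=\int_{J_-}\frac{|\nu|^2}{\varepsilon_1}\,d|\zeta_u^-|+\int_0^t\Big(|A_2^Tq_u|\frac{|d|^2}\rho+\kappa|q_u|\frac{|v|^2}{r_u}\Big)ds.$$
Assume that, for some $\theta\in[0,1)$, the solution $\xi$ of the linear equation \eqref{path}--\eqref{lin} with arbitrary bounded Borel data $(\nu,d,v)$ satisfies
\begin{equation}\label{jac}
\|\xi\|_u^2:=\int_{J_+}\frac{|\xi|^2}{|x_u|}\,dm_u\le\theta\,Q(\nu,d,v).
\end{equation}
Then
$$L(u)+D(u)\le P\le L(u)+\frac{D(u)}{1-\theta}.$$
In particular, $P=L(u)$ if $\Psi u=u$.
\end{theo}
\begin{proof}
The lower bound is \eqref{mono}. Let $x$ be admissible with data $(\nu,d,v)$, and let $Q_0=Q(\nu-\nu_u,d-d_u,v-r_ue_u)$. For a unit vector $e$ and $r>0$,
$$e\cdot z=\frac r2+\frac{|z|^2}{2r}-\frac{|z-re|^2}{2r}.$$
Use this in \eqref{id} with $(r,z)=(\varepsilon_1,\nu)$, $(\rho,d)$ and $(r_u,v)$. By the Cauchy--Schwarz inequality,
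$$\frac{|v|^2}{r_u}\le\frac{|x|^2}{|x_u|}+\frac{|x\circ\tau|^2}{|x_u\circ\tau|}+\rho.$$
Since $|x|\le|x_u|=\varepsilon_1$ on $J_-$, we obtain, with $y=|x_u|u$,
\begin{align*}
p\cdot x(t)&\le L(u)-\frac{Q_0}2+\int_{J_+}\Big(\frac{|x_u|}2+\frac{|x|^2}{2|x_u|}-u\cdot x\Big)dm_u\\
&=L(u)-\frac{Q_0}2+\frac12\|x-y\|_u^2.
\end{align*}
Now $\|x-x_u\|_u^2\le\theta Q_0$ by \eqref{jac}, and $\|x_u-y\|_u^2=2D(u)$. Therefore
$$\|x-y\|_u^2\le\big(\sqrt{\theta Q_0}+\sqrt{2D(u)}\big)^2\le Q_0+\frac{2D(u)}{1-\theta}.\qedhere$$
\end{proof}

\section{Illustrative examples}
The first example gives an exact threshold in closed form. The second separates \eqref{crit} from a whole family of criteria. In both, $\beta=1/2$, so that $k*k=1$.

\begin{exe}
Take $n=1$, $g\equiv1$, $T=2$, $\varepsilon_1=\rho=1$, $\kappa\equiv0.01$ and
$$A_0=-0.01,\qquad A_1=-0.26,\qquad A_2=0.22.$$
By symmetry, it is enough to treat $p=1$. For $u=1$, equation \eqref{back} gives
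$$q(s)=k(t-s)-\tfrac14\mathbf 1_{\{s<t-1\}}>0.14,\qquad\zeta(J_+)=1-\tfrac12\sqrt{(t-1)_+/\pi}>0.7.$$
On $J_-$, the measure $\zeta$ has density $-0.26\,q(\cdot+1)$, supported in $I_t=(-1,\min(t,1)-1)$. Hence $\nu_u(0)=1$, $\nu_u=-1$ on $I_t$, $d_u=e_u=1$, and
$$x_u(s)=1+\sqrt{s/\pi}-1.04\sqrt{(s-1)_+/\pi}-(s-1)_+/8.$$
This function increases on $[0,1]$, decreases on $[1,2]$, and is at least $1$. Thus $\Psi u=u$ and $r_u<4.2$.

We check \eqref{jac}. Write $\xi=\nu(0)+k*F$ on $[0,t]$, and let
$$W=0.26\|\nu\|_{L^2(I_t)}+0.22\|d\|_2+0.01\|v\|_2,$$
where $\|\cdot\|_2$ is the norm of $L^2(0,t)$. Since $\int_0^2k<1.6$, we have $\|\xi\|_2\le1.42|\nu(0)|+1.6\|F\|_2$. Also $\|F\|_2\le0.27\|\xi\|_2+W$. Hence $\|F\|_2\le0.68|\nu(0)|+1.77W$.

On $J_+$ we have $m\le0.01\chi$, with $\chi(s)=k(t-s)+k(t-1-s)$. Moreover, $\int_0^t\chi<2.73$ and $\int_0^t\chi(k*F)^2\le1.6\int_0^t\chi\,(k*F^2)\le3.2\|F\|_2^2$. Therefore
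$$\|\xi\|_u^2\le0.01\big(3|\nu(0)|+3.2W\big)^2.$$
By the Cauchy--Schwarz inequality,
$$Q\ge0.7\nu(0)^2+\frac{0.14\,W^2}{0.26+0.22+0.042}\ge0.7\nu(0)^2+0.26W^2.$$
So \eqref{jac} holds with $\theta=0.53$, and $P(t,\pm1)=x_u(t)$ for all $t\le2$. The system is robustly FTS for every $f\in\mathcal F$ if and only if
$$\varepsilon_2\ge1+\pi^{-1/2}\approx1.564.$$
By Remark \ref{old}, the condition of \cite{BM} requires $\varepsilon_2\ge R(2)>2.1$. Any criterion that uses $A_1$ only through its norm, and $f$ only through $\kappa$, requires $\varepsilon_2>1.93$. Indeed, $A_1=+0.26$, $\nu\equiv d\equiv1$ and $f=\kappa(|x|+|y|+|d|)$ give $x(2)=1.135+\sqrt{2/\pi}$.
\end{exe}

\begin{exe}
Take $T=\rho=1$, $\varepsilon_1=\kappa=10^{-3}$, any delay, and
$$A_0=\begin{pmatrix}0&4/\sqrt\pi\\0&0\end{pmatrix},\qquad A_1=0,\qquad A_2=\sqrt\pi\begin{pmatrix}-1\\1/2\end{pmatrix}.$$
The zero field gives $q(s)=(k(t-s)I+A_0^T)p$. With $z=2\sqrt{t-s}-1$,
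$$\int_0^t|A_2^Tq|\,ds\le\int_{-1}^1|p_1z+p_2/2|\,dz\le1.$$
Indeed, the middle integral equals $|p_2|$ if $|p_1|\le1/\sqrt5$, and $(3p_1^2+1)/(4|p_1|)$ otherwise. Also $|\zeta^-|(J_-)\le1+8/\pi$ and $\int|q|\le6/\sqrt\pi$. By \eqref{id}, the peak $X$ of any admissible path satisfies
$$X\le3.55\,\varepsilon_1+1+3.39\,\kappa(2X+1).$$
So \eqref{crit} holds with $\varepsilon_2=1.014$, while \cite{BM} requires $\varepsilon_2\ge R(1)>280$.

Now take two copies of the system, with matrices $\operatorname{diag}(A_i,A_i)$, and let $f=0$, $\nu=0$, $t=1$. The unit disturbance $d=\sg(z,1/2)$ gives
$$|x(1)|\ge\frac{x_1^{(1)}(1)+x_2^{(2)}(1)}{\sqrt2}=\frac1{\sqrt2}\int_{-1}^1\sqrt{z^2+1/4}\,dz>1.045,$$
where the superscript labels the copy. Hence no criterion whose hypotheses pass from a system to two copies of it can certify $\varepsilon_2=1.014$. This covers all criteria that use only $\kappa$, the delay, and spectral or Euclidean logarithmic norms of the matrices or of the fundamental matrix. It also covers all matrix inequalities that remain valid under block diagonal repetition.
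\end{exe}

\section{Conclusion}
For given matrices, delay and Lipschitz bound, the optimal robust FTS threshold of \eqref{sys} over the class $\mathcal F$ is determined by the backward equation \eqref{back}. This characterization and its finite-dimensional approximation need no assumptions beyond those of \cite{BM}. The exact finite-dimensional reduction and the contraction require regularity. The finite-dimensional problems need not be concave, and we make no claim about their cost. Extending the exact reduction to switching worst cases remains open.

\end{document}
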